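\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Sy}{\mathbb S}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\Ha}{\mathcal H}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\uf}{\underline{f}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[The least degree of monotone probabilistic schemes]{On the least degree of polynomial weights in monotone probabilistic schemes for Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

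\begin{abstract}
Akian and Fodjo (2017) made the probabilistic scheme of Fahim, Touzi and Warin (2011) monotone for a large class of Hamilton-Jacobi-Bellman equations, by raising the degree of the polynomial weights applied to the Brownian increments. If $C$ is the controlled diffusion matrix, normalized by the simulated one, their theorem needs $C\geq I$, a degree larger than $\tr(C-I)$, and a range condition on the drift. Here, for equations with bounded data, we remove the first and third conditions and determine the necessary degree up to absolute constants. Let $\bar J$ be the supremum of $\tr(C+C^{-1}-2I)$. When $\bar J$ is finite, we construct a consistent scheme of degree at most $7\bar J+14$ which is monotone for small time steps. Conversely, every monotone consistent scheme built from polynomial weights has degree at least $\bar J/2$. When $C\geq I$, the least degree is $\bar J/2+O((1+\bar J)^{1/3})$, and the exponent $1/3$ is optimal. The constants in these degree bounds do not depend on the dimension. The gain is illustrated on an uncertain volatility model.
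\end{abstract}

\maketitle

\section{Introduction}

The equations studied in this paper come from the optimal control, over a time interval $[0,T]$, of a diffusion in $\R^d$,
\[ d\xi_s=f^{\mu_s}(\xi_s,u_s)\,ds+\sigma^{\mu_s}(\xi_s,u_s)\,dW_s . \]
Here $W$ is a Brownian motion, the switching control $\mu$ ranges over a finite set $\M$, and $u$ ranges over a subset $\U$ of a Euclidean space. Given running rewards $\ell^m$, discount rates $\delta^m$ and a final reward $\psi$, dynamic programming leads to the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{HJB}
-\partial_t v-\Ha(x,v,Dv,D^2v)=0\quad\text{in }[0,T)\times\R^d,\qquad v(T,\cdot)=\psi,
\end{equation}
in which $\Ha=\max_{m\in\M}\Ha^m$ and, with all coefficients evaluated at $(x,u)$,
\[
\Ha^m(x,r,p,\Gamma)=\sup_{u\in\U}\Big\{\tfrac12\tr\big(\sigma^m(\sigma^m)\tp\Gamma\big)+f^m\cdot p-\delta^m r+\ell^m\Big\}.
\]
The space $\Sy_d$ of symmetric matrices is equipped with the Loewner order.

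In~\cite{FTW}, Fahim, Touzi and Warin approximate~\eqref{HJB} by simulating an uncontrolled diffusion with volatility $\us$. The derivatives of $v$ are recovered by means of weights which are polynomials of degree at most $2$ in the Brownian increment. Convergence rests on the theorem of Barles and Souganidis~\cite{BS}, and thus on monotonicity. In terms of the matrices $C=\us^{-1}\sigma^m(\us^{-1}\sigma^m)\tp$, this asks for $C\geq I$ and $\tr(C-I)\leq2$. Tan~\cite{Tan} interpreted the resulting weight as a probability density. Guo, Zhang and Zhuo~\cite{GZZ} weakened the constraint, especially for diagonal diffusion matrices, with a different scheme.

In~\cite{AF1}, Akian and Fodjo introduced weights of degree $n=4k+2$. Their scheme is monotone for small time steps when
\begin{equation}\label{AFcond}
C\geq I\quad\text{and}\quad \bar a:=\sup\tr(C-I)<n,
\end{equation}
provided that the drift satisfies a range condition with respect to $C-I$. In~\cite{AF2}, they removed the range condition by means of a piecewise linear weight, which lowers the order of consistency from $1$ to $1/2$, and they derived error estimates. Condition~\eqref{AFcond} is kept there, with equality allowed. We know of no later improvement of it for polynomial weights.

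Here we show that the degree is governed by a different quantity,
\[ J(C)=\tr(C+C^{-1}-2I), \]
which is the Fisher information of the centered normal law of covariance $C$ relative to the standard one. Assume that the data are bounded, and let $\bar J$ be the supremum of $J(C)$ over states and controls. We prove that the least degree $n^*$ of a monotone consistent scheme with polynomial weights satisfies
\[ \bar J/2\leq n^*\leq 7\bar J+14 \]
in every dimension, with no order relation between $C$ and $I$. In the setting $C\geq I$ of Akian and Fodjo, we obtain
\[ \bar J/2\leq n^*\leq \bar J/2+c\,(1+\bar J)^{1/3} \]
with an absolute constant $c$. The schemes giving the upper bounds are consistent of order $1$ and need no range condition. The lower bound covers every scheme that is a function, linear or not, of expectations with polynomial weights. It does not cover non-polynomial weights, such as likelihood ratios.

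If $C\geq I$, then $J(C)=\tr((C-I)^2C^{-1})\leq\tr(C-I)$, so large degrees are asymptotically at least halved. The gain can be unbounded. For the family $I\leq C\leq(1+d^{-1/2})I$, degree $20$ is enough for all $d$, whereas~\eqref{AFcond} requires $n>\sqrt d$.

Some of our tools come from other fields. Polynomial densities underlie Lasserre's hierarchy of upper bounds~\cite{Las}, and their link with zeros of orthogonal polynomials is classical, see~\cite{dKL}. Second moment problems of a similar kind are solved by quadrature formulas when enough symmetry is available, see~\cite{GI}. For weights that are squares, our lower bound is the Cram\'er-Rao inequality. To reach all nonnegative polynomials, we combine the standard tensor power trick with a doubling of the dimension. For the upper bounds, we use the Hermite expansion of the square root of a Gaussian likelihood ratio. This is the squeezed vacuum of quantum optics~\cite{DJK}, and its polynomial approximation appears in~\cite{PSD}. In our problem the covariance has to be matched exactly, which we achieve by tapering the expansion and then smoothing.

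Section~\ref{sec-AF} describes the scheme of~\cite{AF1} and treats the case of dimension one. The bounds on the degree of the weights are proved in Section~\ref{sec-weights} and applied to~\eqref{HJB} in Section~\ref{sec-scheme}. Section~\ref{sec-ex} compares the degrees on an example.

\section{The probabilistic scheme of Akian and Fodjo}\label{sec-AF}

\subsection{Description in terms of weights}
Let $N$ be a standard normal vector of $\R^d$, with law $\gamma_d$. For each $m\in\M$, fix a drift $\uf^m(x)$ and an invertible volatility $\us^m(x)$. One Euler step of length $h$ of the corresponding uncontrolled diffusion leads from $x$ to
\[ \hat X^m_{x,h}=x+h\uf^m(x)+\sqrt h\,\us^m(x)N . \]
Define $C^m(x,u)\in\Sy_d$ and $g^m(x,u)\in\R^d$ by
\[ \sigma^m(\sigma^m)\tp=\us^mC^m(\us^m)\tp,\qquad f^m=\uf^m+\us^mg^m . \]
Given a polynomial $P_C$ for each matrix $C$, we set $T_h=\max_mT^m_h$, where
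\begin{multline}\label{defT}
T_h^m(\phi)(x)=\sup_{u\in\U}\Big\{h\ell^m(x,u)\\
+\E\Big[\phi(\hat X^m_{x,h})\Big(P_{C^m(x,u)}(N)+\sqrt h\,g^m(x,u)\cdot N-h\delta^m(x,u)\Big)\Big]\Big\}.
\end{multline}
When $T/h$ is an integer, the scheme is
\begin{equation}\label{scheme}
v^h(T,\cdot)=\psi,\qquad v^h(t,\cdot)=T_h(v^h(t+h,\cdot)),\quad t=T-h,\dots,h,0 .
\end{equation}
The scheme of~\cite{AF1} is obtained by writing $C-I=\Sigma\Sigma\tp$, where $\Sigma$ has nonzero columns $\Sigma_i$, and taking
\[
P_C(w)=1+\frac1n\sum_i|\Sigma_i|^2\Big(\frac{(\Sigma_i\cdot w)^n}{|\Sigma_i|^n\,\E[N_1^n]}-1\Big),\qquad n=4k+2 .
\]
This polynomial is positive under~\eqref{AFcond}. The range condition of~\cite[Theorem~3.3]{AF1} is that $g^m=\Sigma\tilde g$ for a bounded $\tilde g$.

We call \emph{weight of degree $n$} any even polynomial $P\geq0$ on $\R^d$, of degree at most $n$, such that $\E[P(N)]=1$. Its \emph{covariance} is $\E[P(N)NN\tp]$. Evenness is no restriction, since taking the even part does not change this matrix. Let $\K_n$ be the set of covariances of weights of degree $n$, and let
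\[ n(C)=\inf\{n: C\in\K_n\}. \]
For a positive definite matrix $C$ with eigenvalues $\lambda_i$, we write $J(\lambda_i)=\lambda_i+\lambda_i^{-1}-2$ and
\[ J(C)=\sum_iJ(\lambda_i),\qquad j(C)=\max_iJ(\lambda_i),\qquad\kappa(C)=\max(1,\max_i\lambda_i^{-1}). \]
For a singular matrix, we put $J(C)=+\infty$.

\begin{lemma}\label{lem-basic}
\begin{enumerate}[\rm(i)]
\item $\K_n$ is a compact convex set of positive definite matrices, invariant under orthogonal conjugation.
\item For block diagonal matrices, $n(C_1\oplus C_2)\leq n(C_1)+n(C_2)$.
\item If $\diag(\lambda')\in\K_n$ and each $\lambda_i$ lies between $1$ and $\lambda_i'$, then $\diag(\lambda)\in\K_n$.
\item $\K_n$ is contained in the interior of $\K_{n+4}$ in $\Sy_d$.
\end{enumerate}
\end{lemma}
\begin{proof}
The weights of degree $n$ form a closed convex subset of a finite dimensional space. This subset is bounded in $L^1(\gamma_d)$ and orthogonally invariant, and each weight is positive almost everywhere. This gives (i). For (ii), multiply two weights in separate variables.

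For (iii), let $P'$ have covariance $\diag(\lambda')$. Choose $s_i\in[0,1]$ such that $\lambda_i-1=s_i^2(\lambda_i'-1)$, and put
\begin{equation}\label{OU}
P(w)=\E\Big[P'\Big(\big(s_iw_i+(1-s_i^2)^{1/2}N_i\big)_{i\leq d}\Big)\Big].
\end{equation}
The map $P'\mapsto P$ preserves the set of weights of degree $n$ and is self-adjoint in $L^2(\gamma_d)$. It multiplies the entry $(i,k)$ of $ww\tp-I$ by $s_is_k$. Hence $P$ has covariance $\diag(\lambda)$.

For (iv), let $P$ have degree $n$ and covariance $C$. Given $B\in\Sy_d\setminus\{0\}$, put $Q(w)=w\tp Bw-\tr(BC)$. For small $s>0$,
\[ \int QP(1+sQ)^2d\gamma_d=2s\int PQ^2d\gamma_d+O(s^2)>0 . \]
So the weight proportional to $P(1+sQ)^2$ has a covariance $C'\in\K_{n+4}$ with $\tr(BC')>\tr(BC)$. Thus $\K_{n+4}$ has no supporting hyperplane at $C$.
\end{proof}

\subsection{Dimension one and comparison with the trace constraint}\label{sec-1d}
Let $H_k$ be the monic Hermite polynomials for $\gamma_1$. Denote by $z_k$ the largest zero of $H_k$ and by $\zeta_k$ its smallest positive zero. The next lemma is the classical Gauss quadrature argument, followed by the reduction to rank one used in~\cite{AF1}.

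\begin{lemma}\label{lem-1d}
Let $k\geq2$. In dimension one, $\max\K_{2k-4}=z_k^2$, and $\min\K_{2k-4}=\zeta_k^2$ if $k$ is even. In any dimension, $\K_{2k-4}$ contains every $C\geq I$ such that $\tr(C-I)\leq z_k^2-1$.
\end{lemma}
\begin{proof}
Let $z\neq0$ be a zero of $H_k$ and let $q=H_k/(w^2-z^2)$. Then $\int(w^2-z^2)q^2d\gamma_1=\int qH_k\,d\gamma_1=0$, so $z^2\in\K_{2k-4}$. Conversely, if $P$ is a weight of degree $2k-4$, the Gauss formula with $k$ nodes is exact for $P$ and $w^2P$. So the variance of $P$ is a convex combination of the squared zeros of $H_k$, none of which vanishes when $k$ is even.

Finally, a matrix $C$ as in the statement is a convex combination of $I$ and of matrices $I+(z_k^2-1)yy\tp$ with $|y|=1$. We conclude by Lemma~\ref{lem-basic}(i) and (ii).
\end{proof}

The number $z_k$ is the norm of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. Its row $k-1$ shows that $z_k^2\geq2k-3$, that is,
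\begin{equation}\label{zbound}
z_{n/2+2}^2-1\geq n\quad\text{for even }n .
\end{equation}
It is also known~\cite[\S6.31, \S6.32 and \S8.22]{Sz} that $z_k^2=4k-(c_0+o(1))k^{1/3}$ with $c_0>0$, and that $\zeta_k^2\sim\pi^2/(4k)$ for even $k\to\infty$. Hence, in dimension one and for some $c_1>0$,
\begin{equation}\label{asym}
\begin{aligned}
n(\lambda)&=\tfrac12J(\lambda)+(c_1+o(1))J(\lambda)^{1/3}&&\text{as }\lambda\to\infty,\\
n(\lambda)&=\big(\tfrac{\pi^2}2+o(1)\big)J(\lambda)&&\text{as }\lambda\to0 .
\end{aligned}
\end{equation}

\section{The least degree of a weight with given covariance}\label{sec-weights}

For $0\leq j\leq J$, define
\[ \Lambda(J,j)=\big(\sqrt{J/2+j}+\sqrt{2j+8}\big)^2-6 . \]
Note that $\Lambda(J,j)\leq J+6j+10\leq7J+10$.

\begin{theorem}\label{th-main}
There is an absolute constant $c$ such that the following holds for every $d\geq1$ and every positive definite $C\in\Sy_d$, with $J=J(C)$, $j=j(C)$ and $\kappa=\kappa(C)$.
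\begin{enumerate}[\rm(a)]
\item $n(C)\geq J/2$.
\item $C\in\K_n$ for every multiple $n$ of $4$ such that $n\geq\Lambda(J,j)$. In particular, $n(C)\leq7J+14$.
\item If $C\geq I$, then $n(C)\leq J/2+c\,(1+J)^{1/3}$.
\item In all cases, $n(C)\leq J/2+c\,(1+\sqrt{\kappa J})$.
\end{enumerate}
\end{theorem}

By~\eqref{asym}, the exponent $1/3$ in (c) cannot be lowered. In the proof, we assume that $C=\diag(\lambda)$, as Lemma~\ref{lem-basic}(i) allows.

We denote by $\|\cdot\|$ the norm of $L^2(\gamma_d)$, and by $\partial_i^*=w_i-\partial_i$ the adjoint of $\partial_i$. The commutator $[\partial_i,\partial_k^*]$ is $1$ if $i=k$ and $0$ otherwise. In particular, for any polynomial $q$,
\begin{equation}\label{ccr}
\|\partial_i^*q\|^2=\|q\|^2+\|\partial_iq\|^2 .
\end{equation}
The polynomials $(\partial^*)^\nu1=\prod_iH_{\nu_i}(w_i)$ are orthogonal, with squared norms $\nu!$. A linear combination $e$ of those with $|\nu|=k$ is said to have \emph{level} $k$. It satisfies $\sum_i\|\partial_ie\|^2=k\|e\|^2$. The operators $\partial_i$ and $\partial_i^*$ respectively lower and raise the level by one.

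\subsection{The lower bound}
We begin with squares.

\begin{lemma}\label{lem-sq}
Let $q$ be a polynomial with $\|q\|=1$, and let $\lambda_i'=\|w_iq\|^2$. For all $\omega\in\R^d$,
\begin{multline}\label{ident}
\sum_i\|(1+\omega_i)\partial_iq-(1-\omega_i)\partial_i^*q\|^2\\
=4\sum_i\|\partial_iq\|^2+\sum_i\big(2(1-\omega_i)-(1-\omega_i^2)\lambda_i'\big).
\end{multline}
Moreover, $\sum_iJ(\lambda_i')\leq4\deg q$.
\end{lemma}
\begin{proof}
The $i$th term on the left is $\|2\partial_iq-(1-\omega_i)w_iq\|^2$. Expanding it and using $\int2w_iq\,\partial_iq\,d\gamma_d=\lambda_i'-1$ gives~\eqref{ident}. For $\omega_i=1/\lambda_i'$, the last sum equals $-\sum_iJ(\lambda_i')$. Since $\sum_i\|\partial_iq\|^2\leq\deg q$, the inequality follows.
\end{proof}

When $d\geq2$, a weight need not be a sum of squares. We shall associate to any weight a square in a much larger number of variables. Its degree per variable is no larger, and its variances are asymptotically the same.

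\begin{proof}[Proof of Theorem~\ref{th-main}(a)]
Let $P$ be a weight of degree $n$ with covariance $\diag(\lambda)$. Let $K\geq2$, and let $X^1,\dots,X^K$ be independent with law $P\gamma_d$. Define $Z\in\R_+^d$ by
\[ Z_i=\frac1K\sum_{k=1}^K(X^k_i)^2 . \]

\emph{Step 1: the density of $Z$.} The array $(X_i^k)$ has density $\prod_kP(x^k)$ with respect to $\gamma_{Kd}$. Average this polynomial over the group $O(K)^d$, whose $i$th factor acts on the row $x_i=(x_i^1,\dots,x_i^K)$. This does not change the law of $Z$. The average has degree at most $Kn$ and is radial in each row. It therefore equals $R(|x_1|^2/K,\dots,|x_d|^2/K)$ for a polynomial $R$ of degree at most $Kn/2$. By the formula for the chi-square density, the density of $Z$ on $\R_+^d$ is
\begin{equation}\label{rho}
\rho_K(y)=\text{const}\cdot R(y)\prod_iy_i^{K/2-1}e^{-Ky_i/2}.
\end{equation}

\emph{Step 2: doubling the dimension.} On $(\R^{2K})^d$, consider the polynomial
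\[ q(x_1,\dots,x_d)=\text{const}\cdot R\Big(\frac{|x_1|^2}{2K},\dots,\frac{|x_d|^2}{2K}\Big), \]
normalized in $L^2(\gamma_{2Kd})$. Its degree is at most $Kn$. Under $q^2\gamma_{2Kd}$, the vector $(|x_i|^2/(2K))_i$ has a density proportional to
\[ R(y)^2\prod_iy_i^{K-1}e^{-Ky_i}=\text{const}\cdot\rho_K(y)^2\,y_1\cdots y_d . \]
By symmetry, each of the $2K$ coordinates of $x_i$ then has second moment
\[ \lambda_{i,K}=\frac{\int y_i\,\rho_K(y)^2\,y_1\cdots y_d\,dy}{\int\rho_K(y)^2\,y_1\cdots y_d\,dy}. \]
Lemma~\ref{lem-sq}, applied in dimension $2Kd$, gives $2K\sum_iJ(\lambda_{i,K})\leq4Kn$, that is,
\begin{equation}\label{JK}
\sum_iJ(\lambda_{i,K})\leq2n .
\end{equation}

\emph{Step 3: the limit $K\to\infty$, with $d$ and $P$ fixed.} By~\eqref{rho}, $\rho_2$ is bounded. The vector $KZ$ is a sum of $K$ independent identically distributed vectors, and the sum of the first two has a bounded density. Hence $\rho_K\leq MK^d$, with $M$ independent of $K$.

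Let $V\subset(0,\infty)^d$ be a closed cube centered at $\lambda=\E[Z]$. Since $\E[e^{|X^1|^2/4}]$ is finite, the Chernoff bound shows that $\Pb(Z\notin V)$ decays exponentially in $K$. Each moment of $Z$ is bounded in $K$, by Jensen's inequality. The Cauchy-Schwarz inequality thus yields
\[ \int_{V^c}(1+|y|)\rho_K^2\,y_1\cdots y_d\,dy\leq MK^d\,\E\big[(1+|Z|)Z_1\cdots Z_d\,1_{Z\notin V}\big]\longrightarrow0 . \]
It also yields
\[ \int_V\rho_K^2\,y_1\cdots y_d\,dy\geq\frac{\Pb(Z\in V)^2}{\operatorname{vol}(V)}\,\min_{y\in V}y_1\cdots y_d, \]
and the right-hand side has a positive limit. As $V$ can be taken arbitrarily small, $\lambda_{i,K}\to\lambda_i$. Passing to the limit in~\eqref{JK}, we obtain $J\leq2n$.
\end{proof}

\subsection{An explicit weight}
For $\tau\in(-1,1)^d$ and $k\geq0$, consider the polynomial of level $2k$
\[ e_k=\prod_i(1-\tau_i^2)^{1/4}\cdot\frac1{k!}\Big(\frac12\sum_i\tau_i(\partial_i^*)^2\Big)^k1, \]
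and put
\[ p_k=\|e_k\|^2,\qquad\beta_{i,k}=\|\partial_i^*e_k\|^2,\qquad Y=\sum_i\frac{\tau_i^2}{2(1-\tau_i^2)}N_i^2 . \]

\begin{lemma}\label{lem-ek}
We have
\[ \partial_ie_{k+1}=\tau_i\partial_i^*e_k\qquad\text{and}\qquad p_k=\E[e^{-Y}Y^k/k!] . \]
For each $i$, the numbers $(1-\tau_i^2)\beta_{i,k}$, $k\geq0$, form a probability distribution with mean $\E[Y]+\tau_i^2/(1-\tau_i^2)$.
\end{lemma}
\begin{proof}
The commutator of $\partial_i$ with $\frac12\sum_l\tau_l(\partial_l^*)^2$ is $\tau_i\partial_i^*$, which gives the first formula. By the multinomial formula and orthogonality,
\[ p_k=\sum_{|\nu|=k}\prod_i(1-\tau_i^2)^{1/2}\binom{2\nu_i}{\nu_i}\Big(\frac{\tau_i^2}4\Big)^{\nu_i}. \]
So, for $0\leq z\leq1$,
\[ \sum_kp_kz^k=\prod_i\Big(\frac{1-\tau_i^2}{1-\tau_i^2z}\Big)^{1/2}=\E[e^{-(1-z)Y}], \]
which gives the second formula. Finally, \eqref{ccr} and the first formula show that $\beta_{i,k}=p_k+\tau_i^2\beta_{i,k-1}$, with $\beta_{i,-1}=0$. Hence $(1-\tau_i^2)\beta_{i,\cdot}$ is the convolution of $p$ with the geometric distribution $((1-\tau_i^2)\tau_i^{2k})_{k\geq0}$.
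\end{proof}

We shall use finite sums $q=\sum_k\alpha_ke_k$. Such a sum is even in each variable, so the weight $q^2/\|q\|^2$ has a diagonal covariance, which we denote by $\diag(\lambda')$.

\begin{proof}[Proof of Theorem~\ref{th-main}(b)]
We may assume that $J>0$. Write $n=4K$. Since $n\geq\Lambda(J,j)$, there is $\epsilon>0$ such that
\begin{equation}\label{eps}
4K\geq(1+\epsilon)(J/2+j)+(1+\epsilon^{-1})(2j+8)-6 .
\end{equation}
We choose
\begin{equation}\label{choice}
\theta_i=\frac{\lambda_i-1}{\lambda_i+1},\quad r_i=\Big(\frac{1+\epsilon\theta_i^2}{1+\epsilon}\Big)^{1/2},\quad\tau_i=\frac{\theta_i}{r_i},\quad\alpha_k=(K+1-k)^+ .
\end{equation}
Then $|\theta_i|<r_i<1$, and $q^2$ has degree at most $n$. From $\theta_i^2/(1-\theta_i^2)=J(\lambda_i)/4$, we get
\begin{equation}\label{taur}
\begin{gathered}
\frac{\tau_i^2}{1-\tau_i^2}=(1+\epsilon)\frac{J(\lambda_i)}4,\\
\frac{r_i}{1-r_i}\leq\frac2{1-r_i^2}-\frac32=(1+\epsilon^{-1})\Big(2+\frac{J(\lambda_i)}2\Big)-\frac32 ,
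\end{gathered}
\end{equation}
where the inequality amounts to $2r_i\leq1+r_i^2$.

By Lemma~\ref{lem-ek}, $\partial_iq=\tau_i\sum_k\alpha_{k+1}\partial_i^*e_k$. The polynomials $\partial_i^*e_k$ have distinct levels, so they are orthogonal. Using $w_i=\partial_i+\partial_i^*$ and~\eqref{ccr}, we obtain
\[ \|w_iq\|^2=\sum_k(\alpha_k+\tau_i\alpha_{k+1})^2\beta_{i,k},\qquad\|q\|^2=\sum_k(\alpha_k^2-\tau_i^2\alpha_{k+1}^2)\beta_{i,k}. \]
Since $\lambda_i-1=(1+\lambda_i)r_i\tau_i$, it follows that
\begin{align*}
(\lambda_i'-\lambda_i)\|q\|^2&=(1+\lambda_i)\tau_i\sum_k(\alpha_k+\tau_i\alpha_{k+1})(\alpha_{k+1}-r_i\alpha_k)\beta_{i,k}\\
&=(1+\lambda_i)\tau_i\sum_{k=0}^KF_i(K-k)\beta_{i,k},
\end{align*}
where $F_i(y)=(1+(1+\tau_i)y)((1-r_i)y-r_i)$. The function $F_i$ is convex, and it is nonnegative for $y\geq r_i/(1-r_i)$.

Conditioning a distribution on $\{k\leq K\}$ does not increase its mean. So Lemma~\ref{lem-ek}, \eqref{taur} and~\eqref{eps} give
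\[ \frac{\sum_{k\leq K}(K-k)\beta_{i,k}}{\sum_{k\leq K}\beta_{i,k}}\geq K-(1+\epsilon)\Big(\frac J8+\frac j4\Big)\geq\frac{r_i}{1-r_i}. \]
By Jensen's inequality, $\sum_{k\leq K}F_i(K-k)\beta_{i,k}\geq0$. As $\tau_i$ has the sign of $\lambda_i-1$, this shows that $\lambda_i$ lies between $1$ and $\lambda_i'$. Lemma~\ref{lem-basic}(iii) then gives $C\in\K_n$.
\end{proof}

\begin{remark}\label{rem-eval}
The weight just obtained is~\eqref{OU} applied to $q^2/\|q\|^2$, with the parameters~\eqref{choice}. There is no need to expand it in monomials. Indeed, as formal power series,
\[ \sum_kz^ke_k(w)=\prod_i\frac{(1-\tau_i^2)^{1/4}}{(1+z\tau_i)^{1/2}}\exp\Big(\frac{z\tau_iw_i^2}{2(1+z\tau_i)}\Big), \]
and~\eqref{OU} acts on a product of two such series through $d$ scalar Gaussian integrals. Thus $P(w)$ is a linear combination of the coefficients of a product of $d$ explicit series in two variables, truncated at order $K$. In an eigenbasis of $C$, the cost of evaluating it is linear in $d$ and polynomial in $n$.
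\end{remark}

\subsection{The sharp constants}
To reach the constant $1/2$, we argue by duality and concentrate the coefficients $\alpha_k$ on a short interval.

\begin{proof}[Proof of Theorem~\ref{th-main}(c)]
In this proof, the constants implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute, and $K$ is an integer larger than a suitable absolute constant. It is enough to show that
\begin{equation}\label{goal}
C\notin\K_{4K}\quad\Longrightarrow\quad J\geq8K-O(K^{1/3}).
\end{equation}

\emph{Step 1: separation.} Suppose that $C\notin\K_{4K}$. Since $C\geq I$, Lemma~\ref{lem-basic}(iii) shows that the compact convex set $\{\lambda':\diag(\lambda')\in\K_{4K}\}$ does not meet $\lambda+\R_+^d$. So there is $b\in\R^d_+\setminus\{0\}$ such that $b\cdot\lambda'<b\cdot\lambda$ on this set. For $0<s<1/\max_ib_i$, put
\[ \omega_i=\sqrt{1-sb_i}\in(0,1],\qquad\tau_i=\frac{1-\omega_i}{1+\omega_i}\in[0,1). \]
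The probability $\Pb(Y\leq K)$ is continuous in $s$, with limits $1$ and $0$ at the two ends of the interval. We fix $s$ so that it equals $1/2$.

\emph{Step 2: the numbers $p_k$ near $K$.} Let $L=\lceil K^{1/3}\rceil$. We claim that
\begin{equation}\label{flat}
p_k\asymp p_K\quad\text{for }K-2L\leq k\leq K .
\end{equation}
As a function of $N$, $\sqrt Y$ is Lipschitz with constant $A=\max_i\tau_i(2-2\tau_i^2)^{-1/2}$, and $\sqrt Y\geq A|N_i|$ for some $i$. Hence $1/2\leq\Pb(A|N_i|\leq\sqrt K)\leq\sqrt K/A$, so $A\leq2\sqrt K$.

The Gaussian isoperimetric inequality~\cite{Bor} says that the $r$-neighborhood of a set of $\gamma_d$-measure $1/2$ has measure at least $\Pb(N_1\leq r)$. Therefore
\[ \Pb(\sqrt K<\sqrt Y\leq\sqrt K+1)\geq\Pb(0<N_1\leq1/A)\gtrsim K^{-1/2}. \]
Write $\pi_k(y)=e^{-y}y^k/k!$, so that $p_k=\E[\pi_k(Y)]$. By Stirling's formula, $\pi_K(y)\gtrsim K^{-1/2}$ for $K\leq y\leq K+3\sqrt K$. Thus $p_K\gtrsim1/K$.

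Now let $K-2L\leq k\leq K$. If $|y-K|\leq K^{2/3}$, then
\[ \frac{\pi_K(y)}{\pi_k(y)}=\prod_{l=k+1}^K\frac yl=\prod_{l=k+1}^K\big(1+O(K^{-1/3})\big)\asymp1 . \]
If $|y-K|>K^{2/3}$, then $|\sqrt y-\sqrt k|\geq K^{1/6}/4$. The inequalities $k!\geq(k/e)^k$ and $\log x\leq2(\sqrt x-1)$ then give
\[ \pi_k(y)\leq e^{-(\sqrt y-\sqrt k)^2}\leq e^{-K^{1/3}/16}. \]
This is negligible compared with $p_K$, and~\eqref{flat} follows.

\emph{Step 3: the test weight.} Take $\alpha_k$ proportional to $(L-|k-K+L|)^+$, normalized by $\|q\|^2=\sum_kp_k\alpha_k^2=1$. Then $q^2$ is a weight of degree $4K$, and
\[ 4\sum_i\|\partial_iq\|^2=8\sum_kkp_k\alpha_k^2\geq8(K-2L). \]
By Lemma~\ref{lem-ek},
\[ (1+\omega_i)\partial_iq-(1-\omega_i)\partial_i^*q=(1+\omega_i)\sum_{k\geq1}(\alpha_k-\alpha_{k-1})\partial_ie_k . \]
Since $\omega_i\leq1$, the left-hand side of~\eqref{ident} is at most $8\sum_kkp_k(\alpha_k-\alpha_{k-1})^2$. By~\eqref{flat}, this is $O(KL/L^3)=O(K^{1/3})$. As $1-\omega_i^2=sb_i$, identity~\eqref{ident} yields
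\[ s\,b\cdot\lambda'\geq8K-O(K^{1/3})+2\sum_i(1-\omega_i). \]
On the other hand, $\omega_i^2\lambda_i+\lambda_i^{-1}\geq2\omega_i$ gives $s\,b\cdot\lambda\leq J+2\sum_i(1-\omega_i)$. Since $b\cdot\lambda'<b\cdot\lambda$, we obtain~\eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}(d)]
Write $C=C_+\oplus C_-$ with $C_+\geq I$ and $C_-\leq I$, where one block may be absent. We have $j(C_-)\leq\min(J,\kappa)\leq\sqrt{\kappa J}$. So (b) gives
\[ n(C_-)\leq\Lambda(J(C_-),j(C_-))+4\leq\tfrac12J(C_-)+6+(3+2\sqrt{15})\sqrt{\kappa J}. \]
It remains to apply (c) to $C_+$ and to use Lemma~\ref{lem-basic}(ii).
\end{proof}

\begin{corollary}
Uniformly in the dimension, as $J(C)\to\infty$,
\[ \frac12\leq\frac{n(C)}{J(C)}\leq\frac{\pi^2}2+o(1), \]
and both constants are optimal.
\end{corollary}
\begin{proof}
Let $J=J(C)\geq1$. By~\eqref{asym}, each eigenvalue $\lambda_i<J^{-1/2}$ satisfies $n(\lambda_i)\leq(\pi^2/2+o(1))J(\lambda_i)$, uniformly in $i$. By (d), the block $C'$ formed by the other eigenvalues satisfies $n(C')\leq J(C')/2+O(J^{3/4})$. Lemma~\ref{lem-basic}(ii) gives the upper bound. The lower bound is (a), and optimality follows from~\eqref{asym}.
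\end{proof}

\section{Monotone probabilistic schemes and their least degree}\label{sec-scheme}

From now on, we make the following assumption.

\medskip\noindent
(H) \emph{The maps $f^m,\sigma^m,\delta^m,\ell^m,\uf^m,\us^m$ are bounded, and continuous in $x$ uniformly in $u$. The maps $g^m$ are bounded, and $\psi$ is bounded and uniformly continuous.}
\medskip

Denote by $\bar J$, $\bar\jmath$, $\bar\kappa$, $\bar n$ and $\bar a$ the suprema of $J(C)$, $j(C)$, $\kappa(C)$, $n(C)$ and $\tr(C-I)$ over all the matrices $C=C^m(x,u)$. Let $\mathcal S$ be the closure of the set of these matrices. We write $\mathcal C^4_{\rm b}$ for the space of functions with bounded continuous derivatives of orders $0$ to $4$.

\begin{theorem}\label{th-mono}
Assume {\rm(H)} and $\bar J<\infty$. Let $n$ satisfy one of the following conditions:
\begin{enumerate}[\rm(i)]
\item $n\geq\bar n+4$;
\item $n$ is a multiple of $4$ and $n>\Lambda(\bar J,\bar\jmath)$;
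\item $n\geq4$ is even, $C\geq I$ on $\mathcal S$, and $\bar a<z_{n/2+2}^2-1$.
\end{enumerate}
Then there are weights $P_C$ of degree $n$, depending continuously on $C\in\mathcal S$, and constants $h_0,M>0$, such that the operators~\eqref{defT} have the following properties on bounded Borel functions. They are monotone for $h\leq h_0$. For all $h>0$, they are $Mh$-almost monotone, that is,
\[ \phi\leq\phi'\quad\Longrightarrow\quad T^m_h(\phi)\leq T^m_h(\phi')+Mh\sup(\phi'-\phi). \]
Moreover, uniformly in $(t,x)$ and in $\varphi$ in a bounded subset of $\mathcal C^4_{\rm b}([0,T]\times\R^d)$,
\begin{equation}\label{consist}
\frac{T^m_h(\varphi(t+h,\cdot))(x)-\varphi(t,x)}h=\partial_t\varphi+\Ha^m(x,\varphi,D\varphi,D^2\varphi)+O(h).
\end{equation}
The same properties hold for $T_h$ and $\Ha$.
\end{theorem}
\begin{proof}
The set $\mathcal S$ is compact because $\bar J<\infty$. We first check that it lies in the interior of $\K_n$. In case (i), this follows from Lemma~\ref{lem-basic}(i) and (iv). In case (ii), it follows from Theorem~\ref{th-main}(b), since $\Lambda(J(C),j(C))<n$ is an open condition. In case (iii), Lemma~\ref{lem-1d} allows us to write each $C\in\mathcal S$ as $(1-s)I+sC'$, with $0\leq s<1$ and $C'\in\K_n$. As $I\in\K_0$ is interior to $\K_4\subset\K_n$, the matrix $C$ is interior to $\K_n$.

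Let $C_*$ be the covariance of the weight $P_*(w)=(1+|w|^2)/(d+1)$. For a small $\theta>0$, the matrices $C'=(C-\theta C_*)/(1-\theta)$, $C\in\mathcal S$, still form a compact subset of the interior of $\K_n$. Cover it by finitely many open simplices with vertices in $\K_n$, and pick a weight for each vertex. Barycentric coordinates and a partition of unity then provide weights $P'_{C'}$ of degree $n$ and covariance $C'$, continuous in $C'$. The weight $P_C=(1-\theta)P'_{C'}+\theta P_*$ has covariance $C$, and $P_C(w)\geq\eta(1+|w|^2)$ with $\eta=\theta/(d+1)$. Hence, for some $M>0$,
\begin{equation}\label{pos}
P_C(w)+\sqrt h\,g^m\cdot w-h\delta^m\geq\eta-h\Big(\frac{|g^m|^2}{4\eta}+\delta^m\Big)\geq\eta-Mh .
\end{equation}
Both monotonicity properties follow, with $h_0=\eta/M$.

For~\eqref{consist}, fix $(m,x,u)$. Let $\nu$ be the measure whose density with respect to $\gamma_d$ is the left-hand side of~\eqref{pos}, with $C=C^m(x,u)$, and let $\Delta=h\uf^m+\sqrt h\,\us^mw$. Since $P_C$ is even,
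\[ \int d\nu=1-h\delta^m,\qquad\int\Delta\,d\nu=hf^m+O(h^2), \]
\[ \int\Delta\Delta\tp d\nu=h\sigma^m(\sigma^m)\tp+O(h^2),\qquad\int\Delta^{\otimes3}d\nu=O(h^2), \]
and $\int|\Delta|^4d|\nu|=O(h^2)$. These estimates are uniform, because the weights of degree $n$ form a compact set. Taylor's formula gives, for $\phi\in\mathcal C^4_{\rm b}(\R^d)$,
\[ T^m_h(\phi)(x)=\phi(x)+h\Ha^m(x,\phi(x),D\phi(x),D^2\phi(x))+O(h^2). \]
We apply this to $\phi=\varphi(t+h,\cdot)$ and use that $\Ha^m$ is Lipschitz in $(r,p,\Gamma)$. Finally, all the properties are preserved by the maximum over $m$.
\end{proof}

\begin{remark}
Inequality~\eqref{pos} uses only a bound on $g^m$ and an upper bound on $\delta^m$. By~\eqref{zbound}, case (iii) therefore covers all the situations of~\cite[Theorem~3.3]{AF1} with $k\geq1$, at the same degree and without the range condition.

In case (ii), the partition of unity can be avoided. For fixed $K$ and $\epsilon$, the weight of Remark~\ref{rem-eval} is invariant under the orthogonal maps that preserve the eigenspaces of $C$. It is also continuous in $\lambda$, because $s_i$ is continuous where $\lambda_i\neq1$ and $q$ does not depend on $w_i$ where $\lambda_i=1$. So it can serve as $P'$. Unlike the degree, the constants $h_0$ and $M$ depend on the dimension.
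\end{remark}

\begin{corollary}
Under the assumptions of Theorem~\ref{th-mono}, suppose that~\eqref{HJB} satisfies the comparison principle for bounded semicontinuous viscosity sub- and supersolutions. Then the solution $v^h$ of~\eqref{scheme} is bounded uniformly in $h\leq h_0$. As $h\to0$, it converges locally uniformly to the bounded viscosity solution of~\eqref{HJB}.
\end{corollary}
\begin{proof}
If $\phi$ is bounded and Borel, then $T_h(\phi)$ is bounded and is a supremum of continuous functions. So $v^h$ is well defined. Increase $M$ so that $|\delta^m|\leq M$. For $h\leq h_0$, the measures $\nu$ above are nonnegative, with mass at most $1+Mh$. Hence $T_h$ is $(1+Mh)$-Lipschitz for the supremum norm. For $\phi\in\mathcal C_{\rm b}^4(\R^d)$, we have $\|T_h(\phi)-\phi\|_\infty\leq M_\phi h$ by~\eqref{consist}. By induction,
\[ \|v^h(t,\cdot)-\phi\|_\infty\leq e^{MT}\big(\|\psi-\phi\|_\infty+M_\phi(T-t)\big). \]
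Taking $\phi=0$ gives the uniform bound. Letting $\phi$ approach $\psi$ shows that the upper and lower half-relaxed limits of $v^h$ both equal $\psi$ at time $T$. The scheme is monotone, stable and consistent, so by~\cite{BS} these limits are respectively a subsolution and a supersolution. They coincide by comparison, which gives the convergence.
\end{proof}

We now prove a converse, in which the scheme need not have the form~\eqref{defT}. Fix $m$ and $x$. We call \emph{monotone consistent scheme of degree $n$ at $(m,x)$} any family $(S_h)_{h>0}$ of real valued maps on bounded continuous functions with the following three properties.
\begin{enumerate}[(S1)]
\item $S_h(\phi)$ depends on $\phi$ only through the numbers $\E[\phi(\hat X^m_{x,h})Q(N)]$, where $Q$ is a polynomial of degree at most $n$.
\item If $\phi\leq\phi'$, then $S_h(\phi)\leq S_h(\phi')+L_h\sup(\phi'-\phi)$, where $L_h\to0$ as $h\to0$.
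\item For $\beta\in\R$ and for smooth compactly supported $\varphi$ with $\varphi(x)=0$,
\[ h^{-1}S_h(\varphi+\beta h)\longrightarrow\beta+\Ha^m(x,0,D\varphi(x),D^2\varphi(x))\quad\text{as }h\to0 . \]
\end{enumerate}
Property (S3) is a special case of consistency in the sense of~\cite{BS}. The maps $\phi\mapsto T_h^m(\phi)(x)$ of Theorem~\ref{th-mono} have all three properties.

\begin{theorem}\label{th-conv}
Assume {\rm(H)}. If there is a monotone consistent scheme of degree $n$ at $(m,x)$, then $C^m(x,u)\in\K_n$ for all $u\in\U$. In particular, $J(C^m(x,u))\leq2n$.
\end{theorem}
\begin{proof}
Suppose that $C=C^m(x,u)\notin\K_n$. There are $B\in\Sy_d$ and $\beta\in\R$ such that $\tr(BC')<\beta<\tr(BC)$ for all $C'\in\K_n$. Put $Q(w)=\beta-w\tp Bw$. Taking even parts, we see that
\begin{equation}\label{dual}
\int PQ\,d\gamma_d>0\quad\text{for every nonzero polynomial }P\geq0\text{ with }\deg P\leq n .
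\end{equation}

Let $\Pi$ be the orthogonal projection of $L^2(\gamma_d)$ onto the polynomials of degree at most $n$. Consider the convex cone formed by the $\Pi\chi$, where $\chi\geq0$ is continuous with compact support. We claim that $\Pi Q$ is interior to this cone. Otherwise, there would be a nonzero polynomial $P$ of degree at most $n$ such that $\int P\chi\,d\gamma_d\geq\int PQ\,d\gamma_d$ for all such $\chi$. This forces $P\geq0$ and $\int PQ\,d\gamma_d\leq0$, contrary to~\eqref{dual}. Consequently, the convex hull of finitely many of the $\Pi\chi$ contains a neighborhood of $\Pi Q$.

Take a smooth compactly supported $\varphi$ such that $\varphi(x+\us^m(x)z)=z\tp Bz$ for small $z$. By dominated convergence, $\beta-h^{-1}\varphi(\hat X^m_{x,h})$ tends to $Q(N)$ in $L^2$. Also, $\hat X^m_{x,h}$ is an invertible affine function of $N$. So, for small $h$, there are continuous functions $\chi_h\geq0$, bounded uniformly in $h$, such that $\beta-h^{-1}\varphi$ and $\chi_h$ give the same numbers in (S1). For fixed $s>0$, (S2) and (S1) yield
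\[ S_h(s\varphi)\leq S_h(s\varphi+sh\chi_h)+o(h)=S_h(s\beta h)+o(h). \]
Dividing by $h$ and using (S3), we get
\[ s\tr(BC)+\ell^m(x,u)\leq\Ha^m(x,0,0,sD^2\varphi(x))\leq s\beta+\Ha^m(x,0,0,0). \]
This is impossible for large $s$. The last assertion is Theorem~\ref{th-main}(a).
\end{proof}

Combining Theorems~\ref{th-main}, \ref{th-mono} and~\ref{th-conv}, we obtain the bounds announced in the introduction.

\begin{corollary}\label{cor-final}
Assume {\rm(H)}. Let $n^*$ be the least $n$ for which a monotone consistent scheme of degree $n$ exists at every $(m,x)$. Then $n^*$ is finite if and only if $\bar J$ is finite. In that case, $\bar n\leq n^*\leq\bar n+4$ and, with an absolute constant $c$,
\[ \bar J/2\leq n^*\leq\min\Big(7\bar J+14,\ \bar J/2+c\big(1+\sqrt{\bar\kappa\bar J}\big)\Big). \]
If moreover $C^m(x,u)\geq I$ for all $(m,x,u)$, then $n^*\leq\bar J/2+c\,(1+\bar J)^{1/3}$.
\end{corollary}

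\section{Illustration on an uncertain volatility model}\label{sec-ex}

Let $\M$ be a singleton, and let $\sigma\sigma\tp$ range over all the matrices between $I$ and $\Theta I$, where $\Theta>1$. We are free to choose the simulated covariance $a=\us\,\us\tp$. Condition~\eqref{AFcond} forces $a\leq I$, and hence $n>d(\Theta-1)$.

Put $j_*=\Theta^{1/2}+\Theta^{-1/2}-2$. For any $a$, with eigenvalues $a_i$, we have
\[ \bar J\geq\frac{J(a^{-1})+J(\Theta a^{-1})}2=\sum_{i=1}^d\Big(\frac{1+\Theta}2\Big(\frac1{a_i}+\frac{a_i}\Theta\Big)-2\Big)\geq d\,j_* . \]
The choice $a=\sqrt\Theta\,I$, which~\eqref{AFcond} excludes, gives $\bar J=d\,j_*$ and $\bar\jmath=j_*$. By Corollary~\ref{cor-final}, the least degree over all choices of $a$ is therefore
\[ \tfrac12\big(\Theta^{1/4}-\Theta^{-1/4}\big)^2\,d+O(\sqrt d) \]
for fixed $\Theta$ and $d\to\infty$. The coefficient of $d$ is equivalent to $\sqrt\Theta/2$ as $\Theta\to\infty$, and to $(\Theta-1)^2/8$ as $\Theta\to1$. Under~\eqref{AFcond}, it is at least $\Theta-1$. The following table gives the degrees for $d=100$. Its last column uses the fact that $\bar n$ is even.

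\begin{center}
\begin{tabular}{c|c|c|c}
$\Theta$ & Scheme of~\cite{AF1} & Theorem~\ref{th-mono}(ii) & Lower bound, for any $a$\\\hline
$2$ & $102$ & $24$ & $8$\\
$4$ & $302$ & $60$ & $26$\\
$100$ & $9902$ & $632$ & $406$
\end{tabular}
\end{center}

These results concern the time discretization only. The effect of the new weights on the sampling error of the max-plus algorithm of~\cite{AF1} remains to be studied.

\begin{thebibliography}{99}

\bibitem{AF1} M.~Akian and E.~Fodjo. From a monotone probabilistic scheme to a probabilistic max-plus algorithm for solving Hamilton-Jacobi-Bellman equations. arXiv:1709.09049, 2017.

\bibitem{AF2} M.~Akian and E.~Fodjo. Probabilistic max-plus schemes for solving Hamilton-Jacobi-Bellman equations. arXiv:1801.01780, 2018.

\bibitem{BS} G.~Barles and P.~E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.}, 4:271--283, 1991.

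\bibitem{Bor} C.~Borell. The Brunn-Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.

\bibitem{dKL} E.~de Klerk and M.~Laurent. Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube. arXiv:1804.05524, 2018.

\bibitem{DJK} R.~Demkowicz-Dobrza\'nski, M.~Jarzyna, and J.~Ko{\l}ody\'nski. Quantum limits in optical interferometry. arXiv:1405.7703, 2014.

\bibitem{FTW} A.~Fahim, N.~Touzi, and X.~Warin. A probabilistic numerical method for fully nonlinear parabolic PDEs. \emph{Ann. Appl. Probab.}, 21:1322--1364, 2011.

\bibitem{GI} D.~V. Gorbachev and V.~I. Ivanov. Bohman extremal problem for the Dunkl transform. \emph{Proc. Steklov Inst. Math.}, 297(suppl.~1):88--96, 2017.

\bibitem{GZZ} W.~Guo, J.~Zhang, and J.~Zhuo. A monotone scheme for high-dimensional fully nonlinear PDEs. \emph{Ann. Appl. Probab.}, 25:1540--1580, 2015.

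\bibitem{Las} J.~B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. \emph{SIAM J. Optim.}, 21:864--885, 2011.

\bibitem{PSD} \emph{Learning Gaussian mixture models using PSD density fitting}. Preprint, arXiv:2612.38154, 2026.

\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem{Tan} X.~Tan. Discrete-time probabilistic approximation of path-dependent stochastic control problems. \emph{Ann. Appl. Probab.}, 24:1803--1834, 2014.

\end{thebibliography}

\end{document}
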